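\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\CM}{\mathit{CM}}
\newcommand{\hCM}{\widehat{\mathit{CM}}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Sample Complexity of Causal Direction and Ancestry\\ under Latent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

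\begin{document}
\maketitle

\begin{abstract}
Higher-order cumulants identify causal direction in linear non-Gaussian models with latent confounders. Identifiability does not say how much data is needed when effects are weak. We determine the minimax sample size up to constant factors, for each fixed bound $m$ on the number of latent parents of a variable, and attain it in polynomial time. For two variables with $m$ confounders and total effects of size at least $\delta$, orienting the edge takes $\Theta(\delta^{-(2m+2)})$ samples, and a regularized comparison of two cumulant determinants is optimal. For $p$ variables in an acyclic graph, with up to $mp$ confounders in all, recovering every ancestral relation takes $\Theta(\delta^{-(4m+2)}\log p)$ samples. When effects have unequal sizes, the relevant quantity is the product $\Delta$ of the total effects that the sources entering a cause have on its descendant, and the sample size is $\Theta(\Delta^{-4}\log p)$ for every $m\ge1$. The method solves one linear program per pair of variables. It needs no rank test, no generic cumulants and no separation between confounders, and it controls false discoveries without faithfulness.
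\end{abstract}

\section{Introduction}

Non-Gaussian noise makes the direction of a linear causal relation identifiable \cite{shimizu}. Much of this survives latent confounding. In the latent-variable linear non-Gaussian acyclic model (LvLiNGAM) \cite{hoyer}, the causal effects are in general determined only up to finitely many alternatives, but under faithfulness the distribution determines which observed variables are ancestors of which \cite{saleh}.

The first methods for this model used overcomplete independent component analysis (ICA). Later ones use cumulants, starting with a single confounder \cite{cai23,chen24}. Schkoda, Robeva and Drton \cite{schkoda} gave rank conditions on stacked cumulant matrices that orient a pair with any finite number of confounders, for generic parameters, and built a recursive algorithm on them. Chen et al.\ \cite{source} obtained rank conditions from a single cumulant order. Because ranks are hard to test, they proposed to orient the pair by comparing two determinants. Recent work uses cumulants to find sparsest graphs \cite{caihara} and the slopes of the latent sources \cite{nath}.

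These results leave open how many samples the task requires, and whether any of these procedures uses them well. Without confounders, there are high-dimensional guarantees \cite{wang20} and optimal rates in the dimension \cite{oh}. With confounders, there are consistent methods for bow-free graphs \cite{wang23}, and Genin \cite{genin} showed that faithfulness alone does not allow errors to be controlled at finite sample sizes. Lower bounds for overcomplete ICA \cite{anderson,xiao} describe the cost of a growing number of sources. To our knowledge, the minimax sample size for weak causal relations under latent confounding has not been determined, even for two variables.

We determine it by working with approximate null vectors of a cumulant matrix. A null vector is a polynomial that vanishes on the columns of the mixing matrix, and one of its coefficients certifies an ancestral relation. Maximizing that coefficient is a convex problem. The main step is to show that sampling error cannot produce a false certificate, whatever the size of the graph and however the other coefficients cancel.

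The paper makes three contributions. 1) For two variables, we modify the determinant comparison of \cite{source} so that it needs only an upper bound on the number of confounders, and we bound its sample size by an explicit function of the coefficients (Theorem~\ref{th:two}). 2) For $p$ variables, we give a polynomial-time method that recovers the ancestral relations from a number of samples logarithmic in $p$ (Theorem~\ref{th:score} and Corollary~\ref{cor:alg}). Every edge may be confounded, and no pure children are required. 3) We prove matching lower bounds (Theorems~\ref{th:minimax} and~\ref{th:instance}). When effects have size $\delta$, each additional confounder multiplies the cost of orienting an edge by $\delta^{-2}$ and the cost of establishing that it exists by $\delta^{-4}$.

\section{Preliminaries}

\subsection{Latent-Variable Linear Non-Gaussian Acyclic Model}

The observed vector $\mathbf X=(X_1,\dots,X_p)$, $p\ge2$, satisfies
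\begin{equation}\label{eq:model}
\mathbf X=B\mathbf X+\Lambda\mathbf S,\qquad\text{so that}\qquad \mathbf X=A\mathbf S,\quad A=(I-B)^{-1}\Lambda .
\end{equation}
The graph with an edge $i\to j$ whenever $B_{ji}\neq0$ is acyclic. The \emph{sources} $S_s$ are independent, with mean zero and variance one. For $i\le p$, the source $S_i$ is the noise of $X_i$, and the $i$th column of $\Lambda$ is $\sigma_ie_i$. The other sources are latent variables, each with at least one child. The column $a_s$ of $A$ lists the total effects of $S_s$. We write
\[
\In(i)=\{s:\Lambda_{is}\ne0\}
\]
for the set consisting of the noise and the latent parents of $X_i$.

Fix an integer $m\ge0$ and a number $K\ge1$. Fix also a set $\cS$ of laws with mean zero and variance one, such that each moment is bounded over $\cS$ and $N(0,1)$ is not in the weak closure of $\cS$. Any finite set of standardized non-Gaussian laws with all moments qualifies. So does the set of standardized laws with a common exponential tail bound and excess kurtosis bounded away from zero.

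\begin{definition}[\textbf{Model class}]
The class $\cM(p,m)$ consists of the models \eqref{eq:model} such that:
\begin{itemize}
\item[(A1)] $|\In(i)|\le m+1$ for all $i$;
\item[(A2)] each row and each column of $I-B$ has $\ell^1$ norm at most $K$, and $\sigma_i\ge1/K$, $|\Lambda_{is}|\le K$, $\operatorname{Var}X_i\le K^2$;
\item[(A3)] the law of each source lies in $\cS$.
\end{itemize}
\end{definition}

The variance bound gives $|A_{is}|\le K$. Degrees and numbers of ancestors are unrestricted, paths may cancel, and columns of $A$ may be parallel. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $(m,K,\cS)$. We observe $n$ independent copies of $\mathbf X$ and allow an error probability $\eta\in(0,1/20]$.

\begin{definition}[\textbf{Strength of a pair}]
For $i\ne j$, let
\[
\Delta_{ij}=\prod_{s\in\In(i)}|A_{js}| .
\]
The pair $(i,j)$ is \emph{$\delta$-faithful} if each factor is at least $\delta$. It is a \emph{covering pair} if $i$ is an ancestor of $j$ and no third observed variable lies on a directed path from $i$ to $j$.
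\end{definition}

This is a local analogue of strong faithfulness \cite{zhangspirtes}. The ancestral relation is the transitive closure of the covering pairs, and we shall require strength only of those. Effects along long paths may be arbitrarily small.

\subsection{Cumulants as a Linear Functional}

A \emph{form} is a real homogeneous polynomial in $x=(x_1,\dots,x_p)$. Its norm $\|F\|$ is the sum of the absolute values of its coefficients, so $\|FG\|\le\|F\|\|G\|$. Define a linear functional on forms by $\cC[x_{i_1}\cdots x_{i_k}]=\mathrm{Cum}(X_{i_1},\dots,X_{i_k})$. Cumulants are multilinear and additive over independent summands. Hence, for a form $F$ of degree $k$,
\begin{equation}\label{eq:cum}
\cC[F]=\sum_s\kappa_k(S_s)\,F(a_s),
\end{equation}
where $\kappa_k$ denotes the $k$th cumulant.

\section{Intuition: Null Vectors Measure Causal Asymmetry}\label{sec:int}

Consider two variables with $X\to Y$ and $m$ confounders, and write $a_s=(\alpha_s,\beta_s)$. Chen et al.\ \cite{source} compare two square Hankel matrices of cumulants of order $2m+3$. One is singular. By \eqref{eq:cum} and the Vandermonde formula, the determinant of the other is
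\[
\pm\prod_s\beta_s\ \prod_s\kappa_{2m+3}(S_s)\ \prod_{s<t}(\alpha_s\beta_t-\alpha_t\beta_s)^2 .
\]
The second product vanishes when one source is symmetric. The third is small when two confounders act in similar proportions. We shall see that neither circumstance makes the direction hard to learn.

Both matrices come from one matrix with $m+3$ columns, by deleting its last or its first column. That matrix annihilates the coefficient vector of the form $G(x,y)=\prod_s(\beta_sx-\alpha_sy)$. The first coefficient of $G$ is $\prod_s\beta_s$. The last is zero, because the noise of $Y$ does not reach $X$. We therefore ask how large each end coefficient of an approximate null vector can be. This question makes sense even when the rank is unknown.

With many variables, the number of sources acting on a pair can grow with $p$. We control it through the linear forms
\begin{equation}\label{eq:res}
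R_i(x)=\big((I-B)x\big)_i,\qquad\text{which satisfy}\qquad R_i(a_s)=\Lambda_{is},\quad R_i(e_i)=1,\quad\|R_i\|\le K .
\end{equation}
A factor $R_i$ removes all but $m+1$ terms from \eqref{eq:cum}. One such factor gives a true ancestral pair a certificate of degree $m+2$. Another reduces the analysis of a false certificate $G$ to $m+1$ sources. Testing $G$ against itself then gives these sources nonnegative weights $G(a_s)^2$, and non-Gaussian sources with nonnegative weights cannot cancel at all orders. So an error $\eps$ in the cumulants creates false certificates of size at most about $\sqrt\eps$. This is the origin of the fourth power in the sample size. The forms $R_i$ appear only in the proofs and are never estimated.

\section{Proposed Method}

We define the cumulant matrix, treat two variables, and then treat general graphs. All proofs are in the Appendix.

\subsection{Cumulant Matrix}

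Put $d=m+2$. Let $q=2d+k_*$, where $k_*=k_*(m,K,\cS)$ is the integer of Lemma~\ref{lem:pos}. Any larger fixed $q$ works as well.

\begin{definition}[\textbf{Stacked cumulant matrix}]
The columns of $\CM$ are indexed by the monomials of degree $d$, and its rows by the monomials of degrees $1,\dots,q-d$. The entry in row $\mu$ and column $\mu'$ is $\cC[\mu\mu']$.
\end{definition}

Stacking several orders follows \cite{schkoda}. We identify a form $G$ of degree $d$ with its coefficient vector, so that $(\CM\,G)_\mu=\cC[\mu G]$. By \eqref{eq:cum}, $\CM\,G=0$ whenever $G$ vanishes on every column of $A$. The estimate $\hCM$ is obtained by inserting median-of-means estimates of the moments into the formula for cumulants.

\begin{lemma}\label{lem:est}
There is a constant $C_0$ with the following property. Let $n\ge C_0\log(p/\eta)$ and
\[
\eps=C_0\sqrt{\log(p/\eta)/n}.
\]
For every model in $\cM(p,m)$, the event $\cE$ that all entries of $\hCM-\CM$ are at most $\eps$ in absolute value has probability at least $1-\eta$.
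\end{lemma}

\subsection{Causal Discovery with Two Observed Variables}

Let $p=2$, with an edge of unknown direction and at most $m$ latent variables. Define
\[
\Gamma=\prod_s\frac{|\alpha_s\beta_s|}{(|\alpha_s|+|\beta_s|)^2},
\]
where the product runs over all sources except the noise of the effect. Order the columns of $\hCM$ as $x^d,x^{d-1}y,\dots,y^d$, and put
\[
Q=\hCM^{\mathsf T}\hCM+\eps^2I .
\]
Let $D_X$ be the determinant of $Q$ without its last row and column, and $D_Y$ the determinant without its first row and column. The rule infers $X\to Y$ if $D_X<D_Y$, and $Y\to X$ otherwise.

\begin{theorem}\label{th:two}
Consider a model in $\cM(2,m)$ with at most $m$ latent variables. If $X\to Y$, then on $\cE$,
\[
D_Y/D_X\ \ge\ c\,\Gamma^2/\eps^2 .
\]
The symmetric statement holds if $Y\to X$. Hence the rule is correct with probability at least $1-\eta$ when $n\ge C\,\Gamma^{-2}\log(1/\eta)$.
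\end{theorem}

The rule does not use $\Gamma$, and $m$ may overstate the number of confounders. Tolerance of an overstated $m$ is also a goal of \cite{source}. In that case both of their determinants vanish at the true cumulants, whereas the regularized ones keep a large ratio. If all $|\alpha_s|$ and $|\beta_s|$ in the product are at least $\delta$, then $\Gamma\ge(\delta/4K)^{m+1}$, and $C\delta^{-(2m+2)}\log(1/\eta)$ samples suffice.

\subsection{Causal Discovery with Many Observed Variables}

Fix $i\ne j$ and $\delta\in[0,1]$, and put $K_1=K(2K)^{m+1}$. For a form $G$, let $G^\delta$ be the form obtained by replacing $x_j$ with $\delta x_j$.

\begin{definition}[\textbf{Ancestry score}]\label{def:lp}
The score $T^\delta_{ij}$ is the maximum of $r_i$ over linear forms $R=\sum_{t\ne j}r_tx_t$ and forms $G_l$ of degree $d$, one for each $l\ne j$, subject to
\begin{align}
&G_l\big|_{x_j=0}=R\cdot x_l^{m+1},\label{lp1}\\
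&\|G_l\|\le K_1,\qquad \|\hCM\,G_l\|_\infty\le K_1\eps,\label{lp2}\\
&\|G_l^\delta\|\le K_1r_i .\label{lp3}
\end{align}
\end{definition}

This is a feasible, bounded linear program of size $p^{O(q)}$. Constraint \eqref{lp2} is of the kind used in the Dantzig selector \cite{dantzig}.

\begin{theorem}\label{th:score}
There is a constant $C_1$ with the following property. Put $t_0=C_1\sqrt\eps$, and $t_\delta=C_1\min(\sqrt\eps,\ \eps\delta^{-m})$ for $\delta>0$. For every model in $\cM(p,m)$, on $\cE$, and for all $i\ne j$ and $\delta\in[0,1]$:
\begin{itemize}
\item[1)] if $(i,j)$ is $\delta$-faithful, then $T^\delta_{ij}\ge\Delta_{ij}$;
\item[2)] if $i$ is not an ancestor of $j$, then $T^\delta_{ij}\le t_\delta$.
\end{itemize}
\end{theorem}

Every pair is $0$-faithful, so $T^0_{ij}\ge\Delta_{ij}$ always holds on $\cE$. Part 2) assumes no faithfulness. Cancellations elsewhere in the graph can neither hide a strong pair nor create a false one.

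\subsection{Learning Algorithm}

Algorithm~\ref{alg} thresholds the scores. Each pair is treated separately, so no estimation error is passed from one step to another.

\begin{algorithm}[h]
\caption{Ancestral relations under latent confounding}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ observations, the bound $m$, the level $\eta$, and $\delta\in[0,1]$ (by default $\delta=0$).
\STATE Compute $\hCM$ and $\eps$.
\STATE Compute $T^\delta_{ij}$ for every ordered pair $i\neq j$.
\STATE \textbf{Output:} the transitive closure of $\{(i,j):T^\delta_{ij}>t_\delta\}$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Algorithm~\ref{alg} runs in time polynomial in $n$ and $p$. Let $n\ge C_0\log(p/\eta)$. For every model in $\cM(p,m)$, the following hold together with probability at least $1-\eta$.
\begin{itemize}
\item[1)] Every reported pair is ancestral.
\item[2)] If $\delta=0$, every pair with $n\ge C\Delta_{ij}^{-4}\log(p/\eta)$ is reported.
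\item[3)] If $\delta>0$ and $n\ge C\delta^{-(4m+2)}\log(p/\eta)$, every $\delta$-faithful pair is reported.
\end{itemize}
If 2) or 3) applies to all covering pairs, the output is exactly the ancestral relation.
\end{corollary}

\begin{remark}\label{rem:explicit}
In general $q$ and $C_1$ come from a compactness argument. They are explicit when all sources have $\kappa_{2d}\ge0$ and the $p$ noises have $\kappa_{2d}\ge\tau>0$. One may then take $q=2m+4$ and $t_0=K^{d+1}K_1\sqrt{2\eps/\tau}$. The sign condition holds for all infinitely divisible sources, such as Laplace, gamma and Poisson variables.
\end{remark}

\section{Lower Bounds}

For $w>0$, let $Z_w$ be the sum of a $N(0,w)$ variable and an independent centred Poisson variable with parameter $w$. Let $\cZ_w$ be the law of $Z_w/\sqrt{2w}$. The \emph{minimax sample size} $n^*$ of a task is the least $n$ for which some procedure, efficient or not, is correct with probability at least $1-\eta$ under every model in the given class.

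\begin{theorem}\label{th:minimax}
Suppose that $K\ge2\sqrt{m+1}$ and that $\cS$ contains $\cZ_1$ and $\cZ_2$. The following hold for all $p\ge2$, all $\eta\le1/20$, and all positive $\delta,\Gamma_0,\Delta_0$ below a constant.
\begin{itemize}
\item[1)] Consider orienting the edge in a model of $\cM(2,m)$ with at most $m$ latent variables. Over the models with $\Gamma\ge\Gamma_0$, and over those in which all $|\alpha_s|,|\beta_s|$ appearing in $\Gamma$ are at least $\delta$, we have respectively
\[
n^*\asymp\Gamma_0^{-2}\log(1/\eta),\qquad n^*\asymp\delta^{-(2m+2)}\log(1/\eta).
\]
\item[2)] Let $m\ge1$. For recovering the ancestral relation over the models of $\cM(p,m)$ whose covering pairs have $\Delta_{ij}\ge\Delta_0$,
\[
n^*\asymp\Delta_0^{-4}\log(p/\eta).
\]
\item[3)] For recovering the ancestral relation over the models of $\cM(p,m)$ whose covering pairs are $\delta$-faithful,
\[
n^*\asymp\delta^{-(4m+2)}\log(p/\eta).
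\]
\end{itemize}
\end{theorem}

Thus the determinant rule and Algorithm~\ref{alg} are optimal. Without confounders, orienting an edge and detecting it both cost $\delta^{-2}$. With $m$ confounders, detection costs a factor $\delta^{-2m}$ more than orientation.

The next result shows that the product in $\Delta_{ij}$ is also the right measure when its factors have very different sizes. We write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

\begin{theorem}\label{th:instance}
Let $1\le a\le m$ and $0<\omega\le1$. There is $W=W(m,\omega)$ such that the following holds if $K\ge W$ and $\cS$ contains $\cZ_w$ for $1/W\le w\le W$. Let $\theta_1,\dots,\theta_a\in[-1/4,1/4]\setminus\{0\}$ satisfy $|\theta_s-\theta_t|\ge\omega\max(|\theta_s|,|\theta_t|)$ for $s\ne t$. Then $\cM(2,m)$ contains a model $P$ with $X\to Y$, in which the sources entering $X$ have slopes $\beta_s/\alpha_s=\theta_s$, and a model $P'$ with no edge, such that
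\[
h^2(P,P')\le W\Delta_{12}(P)^4 .
\]
\end{theorem}

When $\Delta_{12}(P)$ is small, telling $P$ from $P'$ therefore takes at least of order $\Delta_{12}(P)^{-4}\log(1/\eta)$ samples, which matches Corollary~\ref{cor:alg}. The model $P'$ has one more confounder than $P$. If $P$ already has $m$, that competitor is excluded, which is why the exponent in Theorem~\ref{th:minimax} is $4m+2$ and not $4m+4$.

The lower bounds use moment matching, as in the theory of finite mixtures \cite{heinrich,wuyang}, where the exponent $4m+2$ governs mixtures with $m+1$ components. Testing with a squared polynomial is also a device of that theory \cite{wuyang}. Mixture weights are positive. The corresponding weights in \eqref{eq:cum} are cumulants, which can vanish or take either sign, and Lemma~\ref{lem:pos} supplies the missing positivity.

\section{Conclusion}

For a fixed bound on the number of latent parents, we have found how the sample size of causal discovery in LvLiNGAM depends on the strength of the effects, the number of variables and the error probability. The optimal rates are attained by two determinants for a pair, and by linear programs for a graph. The results are theoretical, and we report no experiments. We have not tracked how the constants and the order $q$ depend on $m$ and on the source class. Since $q$ is in the exponent of the running time, practical use will call for smaller programs, and the setting of Remark~\ref{rem:explicit} is a natural place to start.

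\appendix

\section{Positive Combinations of Cumulants}

Marcinkiewicz's theorem \cite{marc} states that a law whose characteristic function is the exponential of a polynomial is Gaussian, possibly degenerate. The first lemma combines it with Linnik's argument for $\alpha$-decompositions \cite{linnik}. We include the proof for completeness.

\begin{lemma}\label{lem:linnik}
Let $U_1,\dots,U_r$ have all moments and let $c_1,\dots,c_r>0$. If $\sum_sc_s\kappa_k(U_s)=0$ for all large $k$, then every $U_s$ is Gaussian.
\end{lemma}

\begin{proof}
Rescale so that all $c_s\ge1$. Let $M_s$ be the formal moment generating series of $U_s$. By assumption $\sum_sc_s\log M_s$ is a polynomial $P$. The series $\tilde M_s(z)=M_s(z)M_s(-z)$ belongs to a symmetric variable, so its coefficients are nonnegative. For every integer $k\ge1$,
\[
\prod_s\tilde M_s(z)^{kc_s}=\exp\big(k(P(z)+P(-z))\big).
\]
Expand each factor in powers of $\tilde M_s-1$. Since $\binom{kc_s}{t}\ge0$ for $t\le k$, its coefficients up to degree $k$ are nonnegative, and its $k$th coefficient is at least that of $\tilde M_s$. Cauchy's estimate gives $[z^k]\tilde M_s\le e^{kb}$, where $b=\max_{|z|=1}|P(z)+P(-z)|$. Hence $\E e^{xU_s}<\infty$ for $|x|<e^{-b}$.

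Let $\mathcal I$ be the largest open interval on which all the moment generating functions are finite. By analyticity, $\sum_sc_s\log M_s=P$ on $\mathcal I$. For $x\in\mathcal I$, the laws tilted by $e^{xU_s}$ satisfy the hypothesis of the lemma with the polynomial $P(x+z)-P(x)$. By the first paragraph, $\mathcal I$ contains an interval around $x$ of radius $e^{-b(x)}$, where $b(x)$ is continuous on all of $\R$. Thus $\mathcal I=\R$, and each $M_s$ is entire.

The identity $\sum_sc_sM_s'/M_s=P'$ now holds in the complex plane. A zero of some $M_s$ would give the left side a pole with positive residue, so there are none. Jensen's inequality gives $\log M_t(x)\ge x\,\E U_t$ for every $t$, so each $\log M_s(x)$ is bounded above by a polynomial in $|x|$. As $|M_s(z)|\le M_s(\operatorname{Re}z)$, the function $M_s$ has finite order. By Hadamard's theorem it is the exponential of a polynomial, and Marcinkiewicz's theorem applies.
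\end{proof}

We need a quantitative version that is uniform in the weights and scales, since these may differ by arbitrary powers of $\delta$. For a single variable, bounds on the gaps between nonzero cumulants appear in \cite{cds}.

\begin{lemma}\label{lem:pos}
There are an integer $k_*$ and a constant $c>0$ with the following property. Let $e\in\{0,2,\dots,2d\}$ and $r\le m+1$. Let $U_1,\dots,U_r$ have laws in $\cS$, let $w_s\ge0$, and let $\lambda_s\in\R$ with $|\lambda_1|\ge1/K$. Then
\[
\max_{1\le k\le k_*}\Big|\sum_{s=1}^rw_s\lambda_s^k\,\kappa_{e+k}(U_s)\Big|\ \ge\ c\,w_1 .
\]
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of such data, with $w_1=1$, along which the sum tends to zero for each fixed $k\ge1$. Discard the terms with $w_s\lambda_s=0$. Pass to a subsequence on which $e$, $r$ and the signs of the $\lambda_s$ are constant and each $U_s$ converges in law. All moments converge, so the limit $\bar U_s$ has mean zero and variance one. It is non-Gaussian by the definition of $\cS$. By a diagonal argument, we may also assume that all the ratios $|\lambda_s/\lambda_t|$ and $w_s|\lambda_s|^k/(w_t|\lambda_t|^k)$ converge in $[0,\infty]$.

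Call an index $t$ \emph{dominant at $k$} if $w_s|\lambda_s|^k/(w_t|\lambda_t|^k)$ stays bounded for all $s$. Each $k$ has a dominant index, so some index $o$ is dominant at infinitely many $k$. The logarithm of each ratio is affine in $k$. Hence $o$ is dominant at every $k\ge k_0$, for some $k_0$.

For $k>k_0$, consider the limit of $w_s\lambda_s^k/(w_o\lambda_o^k)$. If $|\lambda_s/\lambda_o|\to0$, it is zero by dominance at $k-1$. If $|\lambda_s/\lambda_o|\to\infty$, it is zero by dominance at $k+1$. For the remaining $s$, it equals $v_s\rho_s^k$, where $\rho_s=\lim\lambda_s/\lambda_o\ne0$ and $v_s=\lim w_s/w_o\in[0,\infty)$.

Since $w_1|\lambda_1|^k\ge K^{-k}$, dominance keeps $w_o|\lambda_o|^k$ bounded away from zero along the sequence. Dividing the sum by $w_o\lambda_o^k$ and passing to the limit therefore gives
\[
\sum_sv_s\rho_s^{-e}\,\kappa_{e+k}(\rho_s\bar U_s)=0\qquad(k>k_0),
\]
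with the sum over the remaining $s$. The coefficients $v_s\rho_s^{-e}$ are nonnegative because $e$ is even, and the coefficient of $o$ is $1$. By Lemma~\ref{lem:linnik}, $\bar U_o$ is Gaussian. This is a contradiction.
\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:est}}

For $k\ge2$ we have $\sum_s|A_{is}|^k\le K^k$. By \eqref{eq:cum}, the cumulants of $X_i$ up to order $2q$ are bounded by a constant, and so are its moments. By H\"older's inequality, each of the at most $(p+1)^q$ monomials in $\mathbf X$ of degree at most $q$ has bounded mean and variance.

Split the sample into $g=\lceil8\log((p+1)^q/\eta)\rceil$ groups of size $\lfloor n/g\rfloor$, and estimate each moment by the median of the group means. By Chebyshev's inequality, a group mean has error at most $C\sqrt{g/n}$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-g/8}$. A union bound covers all monomials. Each cumulant of order at most $q$ is one of finitely many polynomials in boundedly many of these moments, and such a polynomial is Lipschitz on bounded sets. \qed

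\subsection{Proof of Theorem~\ref{th:two}}

Let $X\to Y$. Let $s$ range over the $a\le m+1$ sources other than the noise $S_2$ of $Y$, and put
\[
F_0(x,y)=\prod_s\frac{\beta_sx-\alpha_sy}{|\alpha_s|+|\beta_s|},\qquad \Gamma_\beta=|F_0(1,0)|,\qquad\Gamma_\alpha=|F_0(0,1)| .
\]
Then $\|F_0\|\le1$ and $\Gamma=\Gamma_\alpha\Gamma_\beta$. We may assume $\Gamma>0$. By Cramer's rule, $D_Y/\det Q$ and $D_X/\det Q$ are the first and last diagonal entries of $Q^{-1}$. Since $Q$ is positive definite,
\[
\frac{D_Y}{\det Q}=\max_{G\ne0}\frac{G(1,0)^2}{\|\hCM\,G\|_2^2+\eps^2\|G\|_2^2},\qquad
\frac{D_X}{\det Q}=\max_{G\ne0}\frac{G(0,1)^2}{\|\hCM\,G\|_2^2+\eps^2\|G\|_2^2},
\]
where $G$ ranges over forms of degree $d$. All dimensions here are bounded by constants.

The form $G=x^{d-a}F_0$ vanishes on every column of $A$, because $d-a\ge1$. Thus $\CM\,G=0$, and $\|\hCM\,G\|_2\le C\eps$ on $\cE$. This gives $D_Y/\det Q\ge c\,\Gamma_\beta^2/\eps^2$.

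Lemma~\ref{lem:pos}, with one term and $e=2d$, gives an order $k\in(2d,q]$ with $|\kappa_k(S_2)|\ge c$. Put $F=y^{k-d-a}F_0$. For any form $G$ of degree $d$, only the source $S_2$ contributes to $\cC[FG]$. Hence
\[
c\,K^{-q}\,\Gamma_\alpha|G(0,1)|\le|\cC[FG]|\le\|\CM\,G\|_\infty\le\|\hCM\,G\|_2+C\eps\|G\|_2 .
\]
This gives $D_X/\det Q\le C/\Gamma_\alpha^2$. Dividing the two bounds proves the inequality, and Lemma~\ref{lem:est} gives the sample size. \qed

\subsection{Proof of Theorem~\ref{th:score}}

\paragraph{Part 1).} For $l\ne j$, take
\[
G_l=\pm R_i\cdot x_l^{\,m+1-|\In(i)|}\prod_{s\in\In(i)}(A_{js}x_l-A_{ls}x_j),\qquad R=\Delta_{ij}\,R_i\big|_{x_j=0},
\]
where the sign is that of $\prod_{s\in\In(i)}A_{js}$. Then \eqref{lp1} holds, $r_i=\Delta_{ij}$ and $\|G_l\|\le K_1$. If $s\notin\In(i)$, then $R_i(a_s)=0$ by \eqref{eq:res}. If $s\in\In(i)$, its factor in the product vanishes at $a_s$. So $\CM\,G_l=0$, and \eqref{lp2} holds on $\cE$. Finally, $\delta$-faithfulness gives
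\[
\|G_l^\delta\|\le K\prod_{s\in\In(i)}(|A_{js}|+\delta K)\le K(1+K)^{m+1}\Delta_{ij}\le K_1r_i ,
\]
which is \eqref{lp3}.

\paragraph{Part 2).} Suppose that $i$ is not an ancestor of $j$, and take a feasible point with $r_i>0$.

\emph{Step 1: one of the forms is large on a noise column.} Let $u_l=a_l/\sigma_l$ be the $l$th column of $(I-B)^{-1}$. It satisfies $(u_l)_l=1$ and $\|u_l\|_\infty\le K^2$. We have
\[
e_i=\sum_l(I-B)_{li}\,u_l ,
\]
where only $i$ and its children contribute. None of these is $j$ or an ancestor of $j$, so each has $(u_l)_j=0$. Apply $R$ to both sides and use the bound on the $i$th column of $I-B$. One of these $l$ has $|R(u_l)|\ge r_i/K$. Fix it, and write $u=u_l$ and $G=G_l$. From now on, subscripts on $u$ denote coordinates. By \eqref{lp1},
\begin{equation}\label{eq:large}
|G(u)|=|R(u)|\ge r_i/K .
\end{equation}

\emph{Step 2: a bound for multipliers of constant sign.} On $\cE$, \eqref{lp2} gives $\|\CM\,G\|_\infty\le2K_1\eps$. Thus
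\begin{equation}\label{eq:small}
|\cC[FG]|\le2K_1\eps\|F\|\qquad\text{for every form $F$ with }1\le\deg F\le q-d .
\end{equation}
Call a form $F_0$ \emph{admissible} if $\|F_0\|\le K_1$, the degree $e$ of $F_0G$ is even and at most $2d$, and the numbers $(F_0G)(a_s)$, $s\in\In(l)$, are all nonnegative or all nonpositive. For $1\le k\le k_*$, \eqref{eq:cum} and \eqref{eq:res} give
\[
\cC[R_l^kF_0G]=\sum_{s\in\In(l)}(F_0G)(a_s)\,\Lambda_{ls}^k\,\kappa_{e+k}(S_s).
\]
By \eqref{eq:small}, the left side is at most $2K_1^2K^{k_*}\eps$ in absolute value. Apply Lemma~\ref{lem:pos} with the noise $S_l$ as the first term. Since $a_l=\sigma_lu$ and $\Lambda_{ll}=\sigma_l\ge1/K$, we obtain
\begin{equation}\label{eq:adm}
|F_0(u)G(u)|\le C\eps\qquad\text{for every admissible }F_0 .
\end{equation}

\emph{Step 3: the bound $\sqrt\eps$.} The form $F_0=G$ is admissible. By \eqref{eq:large} and \eqref{eq:adm}, $r_i\le C\sqrt\eps$.

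\emph{Step 4: the bound $\eps\delta^{-m}$.} Let $\delta>0$. For $s\in\In(l)$ with $A_{ls}\ne0$, put $v^s=a_s/A_{ls}$ and $\rho_s=\|v^s-u\|_\infty$. If $A_{ls}=0$, put $\rho_s=\infty$. Note that $\rho_l=0$.

Whenever $\rho_s>0$, there is a linear form $f_s$ with
\[
\|f_s\|=1,\qquad f_s(a_s)=0,\qquad|f_s(u)|\ge\min(\rho_s,1)/(3K^2).
\]
Indeed, if $\rho_s=\infty$, take $f_s=x_l$. Otherwise choose a coordinate $t$ with $|v^s_t-u_t|=\rho_s$, and take $f_s=(v^s_tx_l-x_t)/(1+|v^s_t|)$. Then $|f_s(u)|\ge\rho_s/(1+K^2+\rho_s)$.

Fix a constant $\vartheta>0$ with $\vartheta<1/(3K^2)$ and $K_1d(2K^2)^d\vartheta<1/K$. At most $m$ of the $\rho_s$ are nonzero. So one of the $m+1$ intervals $(\vartheta^{t+1}\delta,\vartheta^t\delta]$, $0\le t\le m$, contains none of them. Write it as $(\vartheta\rho,\rho]$. Call $s$ \emph{far} if $\rho_s>\rho$, and \emph{near} if $\rho_s\le\vartheta\rho$.

Let $F_0$ be the product of the $f_s$ over the far $s$, multiplied by $x_l$ if that is needed to make $\deg(F_0G)$ even. Then $\|F_0\|\le1$, $\deg(F_0G)\le2d$, and
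\begin{equation}\label{eq:F0}
|F_0(u)|\ge\big(\vartheta^m\delta/(3K^2)\big)^m .
\end{equation}
We check the sign condition. For far $s$, $(F_0G)(a_s)=0$. Let $s$ be near and put $v=v^s$. Each linear factor of $F_0$ has absolute value at least $\rho/(3K^2)$ at $u$, and changes by at most $\vartheta\rho$ between $u$ and $v$. So $F_0(v)$ has the sign of $F_0(u)$.

Let $\tilde v$ be $v$ with its $j$th coordinate divided by $\delta$. Since $u_j=0$ and $\rho\le\delta\le1$, we have $\|\tilde v-u\|_\infty\le\vartheta$. Also $G(v)=G^\delta(\tilde v)$ and $G(u)=G^\delta(u)$. By \eqref{lp3},
\[
|G(v)-G(u)|\le\|G^\delta\|\,d\,(2K^2)^d\,\vartheta<r_i/K .
\]
By \eqref{eq:large}, $G(v)$ has the sign of $G(u)$. The degree of $F_0G$ is even, so $(F_0G)(a_s)$ has the sign of $(F_0G)(v)$, and hence of $(F_0G)(u)$.

Thus $F_0$ is admissible. Now \eqref{eq:large}, \eqref{eq:adm} and \eqref{eq:F0} give $r_i\le C\eps\delta^{-m}$. \qed

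\subsection{Proofs of Corollary~\ref{cor:alg} and Remark~\ref{rem:explicit}}

The algorithm solves $p(p-1)$ linear programs of size $p^{O(q)}$. On $\cE$, part 2) of Theorem~\ref{th:score} shows that only ancestral pairs pass the threshold, and transitive closure preserves this. By part 1), a $\delta$-faithful pair passes when $\Delta_{ij}>t_\delta$. For $\delta=0$, this holds once $\eps<c\Delta_{ij}^2$. For $\delta>0$ we have $\Delta_{ij}\ge\delta^{m+1}$, so it holds once $\eps<c\delta^{2m+1}$. These are the stated sample sizes.

Under the conditions of the remark, use \eqref{eq:small} with $F=G$. All terms of \eqref{eq:cum} are nonnegative, so $\tau K^{-2d}G(u)^2\le\cC[G^2]\le2K_1^2\eps$. Together with \eqref{eq:large}, this gives the stated threshold. \qed

\section{Proofs of the Lower Bounds}

\subsection{Two Nearly Indistinguishable Families of Sources}

For a finitely supported positive measure $\mu$ on $[-1/2,1/2]$, let
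\[
V(\mu)=\sum_\theta Z_{\mu\{\theta\}}\cdot(1,\theta),
\]
with one independent summand for each atom. Let $V^*(\mu)$ be a vector of the same kind with its two coordinates exchanged. In sums, these vectors are always independent.

Take distinct nodes $z_0=0,z_1,\dots,z_J$ in $[-1/2,1/2]$, with $J\ge1$. Put
\begin{equation}\label{eq:weights}
w_t=\frac{\prod_{k\ge1}(-z_k)}{\prod_{k\ne t}(z_t-z_k)},\qquad \zeta=\prod_{k\ge1}|z_k| .
\end{equation}
Then $w_0=1$, and the signs of the weights alternate along the line. The mean value theorem for divided differences gives, for smooth real $f$,
\begin{equation}\label{eq:dd}
\Big|\sum_tw_tf(z_t)\Big|\le\frac{\zeta}{J!}\sup_{|\theta|\le1/2}|f^{(J)}(\theta)| .
\end{equation}
Let $\mu^+$ and $\mu^-$ be the positive and negative parts of the signed measure with mass $w_t$ at $z_t$. Taking $f=1$ shows that they have the same mass $\lambda\ge1$. Only $\mu^+$ has an atom at zero.

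\begin{lemma}\label{lem:hell}
Let $\lambda\le\lambda_0$, and let $\nu$ be a finitely supported positive measure on $[-1/2,1/2]$ with mass in $[1,\lambda_0]$. The laws of $V(\mu^+)+V^*(\nu)$ and $V(\mu^-)+V^*(\nu)$ satisfy $h^2\le C\zeta^2$, where $C$ depends only on $J$ and $\lambda_0$.
\end{lemma}

\begin{proof}
The distance $h^2$ is subadditive over independent components and does not increase under measurable maps. Each vector is the sum of three independent parts: a Gaussian vector that includes all centring constants, the uncentred Poisson part of $V$, and that of $V^*$. The last part has the same law in both cases.

For a unit vector $(b_1,b_2)$, the Gaussian part has variance
\[
\int(b_1+\theta b_2)^2d\mu^\pm+\int(\theta b_1+b_2)^2d\nu\ \ge\ \tfrac14\max(b_1^2,b_2^2)\ \ge\ \tfrac18 .
\]
Split off from it an independent variable $\xi\sim N(0,1/16)$ in the second coordinate. The remaining Gaussian vectors have covariance at least $I/16$. By \eqref{eq:dd} with $f(\theta)=\theta$ and $f(\theta)=\theta^2$, their means and covariances differ entrywise by at most $\zeta$. They therefore contribute at most $C\zeta^2$ to $h^2$.

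The Poisson part of $V(\mu^\pm)$, with $\xi$ added, has the law of $(N,\ \Theta_1+\dots+\Theta_N+\xi)$. Here $N$ is Poisson with mean $\lambda$, and the $\Theta_k$ are independent with law $\mu^\pm/\lambda$. Given $N=0$, the two laws agree. Given $N\ge1$, split $\xi$ into $N$ independent Gaussian parts of equal variance. After multiplication by $4\sqrt N$, the second coordinate is a sum of $N$ independent variables with density
\[
g^\pm(y)=\lambda^{-1}\int\phi(y-4\sqrt N\theta)\,d\mu^\pm(\theta),
\]
where $\phi$ is the standard normal density. By \eqref{eq:dd} and $|\theta|\le1/2$,
\[
|g^+(y)-g^-(y)|\le C\zeta N^{J/2}\big(|y|+\sqrt N\big)^J\phi(y)\,e^{2\sqrt N|y|},\qquad
g^-(y)\ge\phi(y)\,e^{-2\sqrt N|y|-2N}.
\]
Hence $h^2(g^+,g^-)\le\int(g^+-g^-)^2/g^-\le\zeta^2e^{CN}$. This part contributes at most $\zeta^2\,\E[Ne^{CN}]\le C'\zeta^2$.
\end{proof}

We also use Le Cam's inequality \cite[Chapter~2]{tsybakov}: with $n$ observations, the two error probabilities of any test between two laws sum to at least $\frac12(1-h^2/2)^{2n}$. If $h^2\le1$, the Bayes error $\pi_n$ under the uniform prior therefore satisfies
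\begin{equation}\label{eq:lecam}
\pi_n\ge\tfrac14\exp(-2nh^2).
\end{equation}

The vectors above are causal models as follows. Let $\nu_0$ be the unit mass at zero.
\begin{itemize}
\item $P^+$ is the law of $V(\mu^+)+V^*(\nu_0)$. It has no edge. The two sources on the axes are the noises, and the others are latent.
\item $P^-$ is the law of $V(\mu^-)+V^*(\nu_0)$, and $P^\to$ is the law of $V(\mu^-)+V^*(\mu^+)$. Both have $X\to Y$. The source on the $y$-axis is the noise of $Y$. One source of $V(\mu^-)$ is the noise of $X$, and its slope is $B_{21}$. Every other source is latent, with direct effects $(\alpha_s,\beta_s-B_{21}\alpha_s)$.
\item $P^\leftarrow$ is the mirror image of $P^\to$, that is, the law of $V(\mu^+)+V^*(\mu^-)$.
\end{itemize}
A node $z_t$ gives a source with law $\cZ_{|w_t|}$ and column $\sqrt{2|w_t|}\,(1,z_t)$ or $\sqrt{2|w_t|}\,(z_t,1)$. By Lemma~\ref{lem:hell},
\begin{equation}\label{eq:close}
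h^2(P^+,P^-)\le C\zeta^2,\qquad h^2(P^\to,P^\leftarrow)\le C\zeta^2 .
\end{equation}
The second bound uses the triangle inequality through $V(\mu^+)+V^*(\mu^+)$.

\subsection{Proof of Theorem~\ref{th:minimax}}

The upper bounds are Theorem~\ref{th:two} and Corollary~\ref{cor:alg}. For the lower bounds, take the shifted Chebyshev nodes
\[
z_t=\delta\,\frac{1-\cos(\pi t/J)}{1-\cos(\pi/J)},\qquad0\le t\le J .
\]
The nonzero nodes lie in $[\delta,J^2\delta]$, so $\zeta\asymp\delta^J$. Their weights \eqref{eq:weights} are $w_0=1$, $w_J=(-1)^J$, and $w_t=2(-1)^t$ otherwise \cite{berrut}. Thus $\lambda=J$, and every source has law $\cZ_1$ or $\cZ_2$. In each case below, for small $\delta$, the variances are at most $4(m+1)$, the entries of $\Lambda$ are at most $2$ in absolute value, $\sigma_i\ge1$ and $|B_{21}|\le1/2$. So (A2) holds.

\paragraph{Part 1).} Take $J=m+1$. Each of $P^\to$ and $P^\leftarrow$ has $m+2$ sources, hence $m$ latent variables. Every source other than the noise of the effect has both total effects at least $\delta$. A procedure that orients both models has $\pi_n\le\eta$. By \eqref{eq:lecam} and \eqref{eq:close},
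\[
n\ge c\,\delta^{-(2m+2)}\log\frac1{4\eta}\ge c'\delta^{-(2m+2)}\log\frac1\eta .
\]
The choice $\delta=4K\Gamma_0^{1/(m+1)}$ ensures $\Gamma\ge\Gamma_0$ and gives the other bound.

\paragraph{Parts 2) and 3).} For part 2), take $J=2$ and $\delta=\Delta_0$. Then $P^-$ has no latent variable and has $\Delta_{12}=2\Delta_0$, while $P^+$ has one latent variable. Here $\zeta=2\Delta_0^2$. For part 3), take $J=2m+1$. Each of $\mu^\pm$ has $m+1$ atoms, so each of $P^\pm$ has $m$ latent variables, and the pair $(1,2)$ is $\delta$-faithful in $P^-$. Here $\zeta\asymp\delta^{2m+1}$. The model $P^+$ has no covering pairs.

Form $b=\lfloor p/2\rfloor$ independent pairs of variables, and add an isolated variable if $p$ is odd. Let each pair follow $P^+$ or $P^-$ according to an independent fair coin. Every resulting model lies in the required class, and its ancestral relation determines all the coins. The posterior factorizes over the pairs, so no procedure finds all the coins with probability greater than $(1-\pi_n)^b$. Success with probability $1-\eta$ thus forces $\pi_n\le2\eta/b$. By \eqref{eq:lecam} and \eqref{eq:close},
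\[
n\ge c\,\zeta^{-2}\log\frac b{8\eta}\ge c'\zeta^{-2}\log\frac p\eta ,
\]
where the last step uses $\eta\le1/20$ and $b\ge\max(1,p/3)$. \qed

\subsection{Proof of Theorem~\ref{th:instance}}

In this proof, constants depend only on $m$ and $\omega$. Take the $2a+1$ nodes $0$, $\theta_s$ and $\theta_s'=(1+\omega_s)\theta_s$, where
\[
\omega_s=\frac\omega4\prod_{t\ne s}\min\big(1,|\theta_t/\theta_s|\big)^2 .
\]
Moving away from zero in either direction, each $\theta_s$ is followed immediately by $\theta_s'$. Since the signs alternate, $\mu^-$ is carried by the $\theta_s$, and $\mu^+$ by $0$ and the $\theta_s'$.

By \eqref{eq:weights}, the weight of a node $z\in\{\theta_s,\theta'_s\}$ has absolute value $\prod_{y\ne0,z}|y|/|z-y|$, with the product over nodes. The other member of $\{\theta_s,\theta_s'\}$ contributes a factor $\asymp1/\omega_s$. If $y\in\{\theta_t,\theta_t'\}$ with $t\ne s$, then
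\[
\tfrac\omega2\max(|\theta_s|,|\theta_t|)\le|z-y|\le3\max(|\theta_s|,|\theta_t|),
\]
so $y$ contributes a factor $\asymp\min(1,|\theta_t/\theta_s|)$. By the choice of $\omega_s$, all weights have absolute value $\asymp1$.

Take $P=P^-$ and $P'=P^+$. They have $a-1$ and $a$ latent variables, and they lie in $\cM(2,m)$ when $W$ is large. Moreover $\Delta_{12}(P)\asymp\prod_s|\theta_s|$ and $\zeta\asymp\prod_s\theta_s^2$. The claim follows from \eqref{eq:close}. \qed

\end{document}
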